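# Sharp Asymptotic Constants for Mean Estimation in the Hybrid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest worst-case mean squared error with which a sample mean can be estimated in the hybrid model of pure $\epsilon$-differential privacy, for i.i.d. data in $[0,m]$ with variance at most $\sigma^2$. Suppose that at most half of the users trust the curator, that $\epsilon\to0$, and that the sample is large enough for a standard benchmark to have root mean squared error $o(\sigma^2/m)$. We determine the optimal error up to a factor $1+o(1)$. A one-round mechanism that combines the two groups nonlinearly attains it, and no interactive protocol does better.

In this regime, the largest improvement over the Laplace benchmarks is an explicit constant greater than 3, numerically about 3.17. The optimally weighted Laplace mechanism of earlier work cannot exceed $16/7$. Against the best possible single-model mechanisms, the largest improvement is an explicit constant greater than 2, numerically about 2.09. For every fixed $\epsilon$, opt-in rate and $\sigma>0$, we also give a variational formula for the optimal error as the sample size grows.

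## 1 Introduction

Differential privacy (DP) [Dwork et al., 2006] can be enforced by a curator who holds the raw data, as in the trusted curator model (TCM), or by each user separately, as in the local model (LM). The hybrid model of [Avent et al., 2017] lets each user choose. Its value depends on how much accuracy an analyst gains by using both kinds of access.

[Dubey and Korolova, 2018] studied this question for the mean of bounded data with known variance. They add Laplace noise in each group and take the best convex combination of the two estimates. Their main theorem computes its improvement over the better of two benchmarks, and the improvement peaks at roughly 2. The journal version [Avent et al., 2020, Corollary 4.4] places the peak between $17/8$ and $16/7$ for Laplace noise and $\epsilon\le1$. These results concern one family of mechanisms. For general protocols, [Beimel et al., 2020] show that the hybrid model offers little advantage in simple hypothesis testing, but their reduction does not identify the optimal estimation error.

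Sharp constants are known for related problems within a single trust model. [Kulesza et al., 2024] treat the TCM, and [Park et al., 2026] treat unbiased estimation in the LM for $\epsilon\le0.712$. For locally private data combined with public data, [Lowy et al., 2024] give rates up to constant factors.

We find the sharp constant in the hybrid model, over all protocols. Our main result assumes that at most half of the users opt in, that $\epsilon$ is small, and that the error is small relative to $\sigma^2/m$. The optimal error is then given by the Fisher information of a Normal-Laplace distribution. The peak improvement over the benchmarks of [Dubey and Korolova, 2018] rises to about 3.17. The step from 2 to 3 comes from a known one-bit local randomizer, and the remainder comes from abandoning convex combinations. Our lower bound shows that nothing further is available in this regime: clipping, bias and unlimited interaction do not improve the leading constant of the worst-case error.

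Section 2 defines the model and our mechanism. Section 3 proves the matching bounds, computes the peak improvement, and states the result for fixed $\epsilon$. Section 4 describes what remains open. Appendix A collects the analytic tools, and Appendix B contains the proof for fixed $\epsilon$.

## 2 Models and Notation

Users hold i.i.d. samples $x_1,\dots,x_n$ from a distribution on $[0,m]$ with unknown mean $\mu$ and variance at most $\sigma^2$. The analyst knows $m$ and $\sigma\in(0,m/2]$. The first $n_0=cn\ge1$ users opt in, and we write $x_T$ for their data. The other $n_1=(1-c)n$ users require the LM. The two groups have sample means $\theta_0$ and $\theta_1$, and the target is $\theta=c\theta_0+(1-c)\theta_1$.

In a *hybrid protocol*, the curator and the local users exchange public messages. Parties may speak repeatedly and use public randomness. The whole transcript $\tau$, including the estimate $\hat\theta$, must be $\epsilon$-DP under replacement of any one sample. Grouping the conditional probabilities of the messages by sender gives the transcript a density
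$$g_\tau(x_T)\prod_{i>n_0}h_{\tau,i}(x_i),\tag{1}$$
where each factor changes by a ratio of at most $e^\epsilon$ when one sample changes. Our lower bounds use only (1), on finite data alphabets.

Let $E^*$ be the infimum over hybrid protocols of the worst-case value of $\mathbb E(\hat\theta-\theta)^2$. We compare it with the two benchmarks analyzed in [Dubey and Korolova, 2018].

1. **FullLM** has every user add Laplace noise. Its error is $E_{\rm FullLM}=2m^2/(n\epsilon^2)$.
2. **OnlyTCM** adds Laplace noise to $\theta_0$. Its worst-case error is $E_{\rm OnlyTCM}=(1-c)\sigma^2/n_0+2m^2/(n_0\epsilon)^2$.

We write $E^*_{\rm FullLM}$ for the minimax error when all $n$ users are local, and $E^*_{\rm OnlyTCM}$ for the minimax error when only the opt-in data is used.

**The limiting model.** Put
$$a=\frac{\sigma^2}{n_0},\qquad b=\frac{m}{n_0\epsilon},\qquad s=\frac{m^2}{n_1\epsilon^2},\qquad t=a+s.$$
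Let $f_{t,b}$ be the density of the sum of independent ${\rm Nor}(0,t)$ and ${\rm Lap}(b)$ variables. Its score and Fisher information are
$$\psi=\psi_{t,b}=-f'_{t,b}/f_{t,b},\qquad J(t,b)=\int\psi_{t,b}^2f_{t,b}.$$

Take independent $A\sim{\rm Nor}(0,a)$, $\Lambda\sim{\rm Lap}(b)$ and $B\sim{\rm Nor}(0,s)$. Then $U=A+\Lambda$ models the curator's error and $B$ models the local error. Write $D=U-B$. Gaussian integration by parts gives
$$\mathbb E[A\mid D]=a\psi(D),\qquad \mathbb E[B\mid D]=-s\psi(D).\tag{2}$$
The best translation-equivariant combination of two such observations [Pitman, 1939] has error
$$\xi=B+s\psi(D)=B-\mathbb E[B\mid D]=U-\mathbb E[U\mid D].$$
Its mean squared error is
$$\Phi=\mathbb E\xi^2=s-s^2J(a+s,b).$$

Stam's inequality (Appendix A) gives $J(t,b)\le1/(t+b^2)$. Hence
$$\tfrac12\min(s,a+b^2)\le\frac{s(a+b^2)}{s+a+b^2}\le\Phi\le\min(s,a+2b^2).\tag{3}$$
If $c\le1/2$ and $\epsilon\le1$, then also
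$$\Phi\ge\frac{as}{a+s}\ge\frac85\cdot\frac{\sigma^2}{n}.\tag{4}$$
In particular, $\Phi-\sigma^2/n$ is comparable to $\Phi$.

**The mechanism ScoreHybrid.** The curator releases $Y_0=\theta_0+\Lambda$. Each local user applies the one-bit randomizer of [Duchi et al., 2018, Ding et al., 2017], reporting
$$Z_i\in\left\{\tfrac m2\pm\tfrac m2\coth(\epsilon/2)\right\}\quad\text{with}\quad\mathbb E[Z_i\mid x_i]=x_i.$$
Both releases are $\epsilon$-DP. With $Y_1$ the average local report, the analyst outputs
$$\hat\theta=Y_1+s\,\psi(Y_0-Y_1).$$
We denote its worst-case error by $E_{\rm Score}$.

In proofs we rescale to $m=1$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ denotes the $L^2$ norm.

## 3 Performance of Optimal Hybrid Mechanisms

We first bound the error of ScoreHybrid and then prove a matching bound for every protocol.

**Lemma 3.1 (Expected squared error of ScoreHybrid).** If $c\le1/2$ and $\epsilon\le1$, then
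$$E_{\rm Score}\le\bigl(1+C(\epsilon+n^{-1/4})\bigr)\left(\Phi-\sigma^2/n\right).$$

*Proof.* Let the true variance be $v\le\sigma^2$. Put $\gamma=\epsilon^2+n^{-1/2}\le2$, $\hat A=\theta_0-\mu$ and $\hat B=Y_1-\mu$. With $F(x,y)=y+s\psi(x+\Lambda-y)-cx$, we have
$$\hat\theta-\theta=F(\hat A,\hat B)-(1-c)(\theta_1-\mu).$$

Each report has variance $\epsilon^{-2}(1+O(\epsilon^2))$, and this variance is at least $1/(2\epsilon^2)$. Since $Z_i$ takes two values,
$$\|\mathbb E[x_i-\mu\mid Z_i]\|=v/\sqrt{{\rm Var}\,Z_i}\le Cv\epsilon.$$
Conditioning the cross term on the reports, $\hat A$ and $\Lambda$, and using (4), gives
$$\mathbb E(\hat\theta-\theta)^2\le\|F(\hat A,\hat B)\|^2+C\epsilon\sqrt\Phi\,\|F(\hat A,\hat B)\|+(1-c)\sigma^2/n.\tag{5}$$

*Passing to Gaussians.* Let $A_\alpha\sim{\rm Nor}(0,\alpha)$ with $\alpha=v/n_0$. Rio's inequality (Appendix A) gives independent couplings with
$$\|\hat A-A_\alpha\|\le C/n_0=C\epsilon b,\qquad \|\hat B-B\|\le C\gamma\sqrt s.$$
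By Lemma A.1(i) and (3), replacing $\hat A$ with $A_\alpha$ changes $F$ in norm by at most
$$C\epsilon(s/t)\min(b,\sqrt t)+C/n\le C\epsilon\min(b,\sqrt s)\le C\epsilon\sqrt\Phi.$$

Next put $\eta(d)=d-t\psi(d)$, so that
$$F(x,y)=(a/t)y+(s/t)(x+\Lambda)-cx-(s/t)\eta(x+\Lambda-y).$$
Replacing $\hat B$ with $B$ changes the first term by at most $C\gamma(a/t)\sqrt s\le C\gamma\sqrt\Phi$. For the last term there are two cases.

- If $b^2\ge\gamma t$, the change is at most $C\gamma\sqrt s$, because $\eta$ is 1-Lipschitz.
- If $b^2<\gamma t$, both arguments of $\eta$ have $L^6$ norm at most $C\sqrt t$; for $\hat B$ this follows from Hoeffding's inequality. Lemma A.1(ii) bounds the change by $C(s/t)b^2/\sqrt t$.

Each bound is at most $C\sqrt\gamma\min(b,\sqrt s)$ in its case. Therefore
$$\|F(\hat A,\hat B)-F(A_\alpha,B)\|\le C\sqrt{\gamma\Phi}.\tag{6}$$

*The largest variance is the worst.* Keep $\psi=\psi_{t,b}$ fixed and let $D_\alpha=A_\alpha+\Lambda-B$. The heat equation gives
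$$\frac{d}{d\alpha}\mathbb EF(A_\alpha,B)^2=\mathbb E(s\psi'(D_\alpha)-c)^2+s\,\mathbb E[F(A_\alpha,B)\psi''(D_\alpha)].$$
As in (2),
$$\mathbb E[F(A_\alpha,B)\mid D_\alpha=d]=s\psi_{t,b}(d)-(s+c\alpha)\psi_{\alpha+s,b}(d).$$
For $\alpha\le a$, Lemma A.1(iii) shows that this function and $\psi''$ are both odd and nonpositive on $d\ge0$. The derivative is therefore nonnegative, and
$$\|F(A_\alpha,B)\|^2\le\mathbb E(\xi-cA)^2=\Phi-2ca\,sJ(t,b)+c^2a.$$
We have $ca=\sigma^2/n\le\epsilon^2s/4$ and $sJ(t,b)=1-\Phi/s$. Thus the right side is at most $(1+\epsilon^2/2)\Phi-(2-c)\sigma^2/n$. Combining this with (4), (5) and (6) proves the lemma. $\square$

The next lemma removes interaction with the local users. It adapts the product-form argument of [Kairouz et al., 2014] from private bits to a segment of distributions. We write $Ph=\sum_xP(x)h(x)$.

**Lemma 3.2 (Simulating the local users).** Suppose $P+u\nu$ is a distribution on a finite set for every $u$ in a nondegenerate interval $I\ni0$, where $\nu\ne0$. Put $\lambda=(e^\epsilon-1)\sum_x|\nu(x)|/2$ and assume $\lambda|u|\le1$ on $I$.

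For every hybrid protocol there is a Markov kernel $M(\tau\mid x_T,z)$, with $z\in\{\pm1\}^{n_1}$, that is $\epsilon$-DP in $x_T$ for each $z$. When the $z_i$ are i.i.d. with mean $\lambda u$, it reproduces the transcript for local data drawn from $P+u\nu$.

*Proof.* Each local factor $h$ in (1) has $\max h-\min h\le(e^\epsilon-1)Ph$. Since $\nu$ has total mass zero, $|\nu h|\le\lambda Ph$. Hence
$$M(\tau\mid x_T,z)=g_\tau(x_T)\prod_{i>n_0}\left(Ph_{\tau,i}+z_i\,\nu h_{\tau,i}/\lambda\right)$$
is nonnegative. Its total mass is affine in each $z_i$. This mass equals 1 on $(\lambda I)^{n_1}$, where $M$ is the transcript density for independent local inputs, so it equals 1 everywhere. Privacy follows from the condition on $g_\tau$, and averaging over $z$ gives the last claim. $\square$

The accuracy of our lower bound is governed by
$$\zeta=\epsilon+m\sqrt\Phi/\sigma^2.$$
For fixed $\sigma/m$ and $c\le1/2$, (3) shows that $\zeta\to0$ whenever $\epsilon\to0$ and $\max(n\epsilon^2,n_0\epsilon)\to\infty$.

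**Lemma 3.3 (Expected squared error of any protocol).** If $c\le1/2$ and $\zeta$ is below an absolute constant, then
$$E^*\ge(1-C\zeta^{1/5})(\Phi-\sigma^2/n).$$
If also $\sigma\le0.49m$, the bound holds even when the variance is known to equal $\sigma^2$.

*Proof.* Put $q=4\sigma^2$, $K=\zeta^{-1/5}$ and $w=K\sqrt\Phi$. Then $w/\sigma^2\le K\zeta$ is small. Since $n_0\le n_1$, (3) gives $\Phi\ge1/(2n_1^2\epsilon^2)$, and hence
$$n_1^{-1/2}\le\zeta.\tag{7}$$

Let $P_u$ give the points $0,\frac12,1$ the masses $\frac q2-u,\ 1-q,\ \frac q2+u$. Its mean is $\mu=\frac12+u$ and its variance is $\sigma^2-u^2$. Draw $u$ from the density $\rho(u)=w^{-1}\cos^2(\pi u/2w)$ on $[-w,w]$, whose Fisher information is $\pi^2/w^2$. We first bound the Bayes risk for $u$.

*Step 1: reduction to two statistics.* Apply Lemma 3.2 with $\lambda=e^\epsilon-1$. Reveal to the analyst the signs $z$ and the set of opt-in users whose value is not $\frac12$. This set is independent of $u$ and has size $N\sim{\rm Bin}(n_0,q)$. Given the set, its number of ones is $S\sim{\rm Bin}(N,p)$, where $p=\frac12+u/q$.

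Condition on the revealed information. Given $S$, the positions of the ones are uniform and independent of $u$. Arrangements for consecutive values of $S$ can be coupled to differ in one position. So the transcript is an $\epsilon$-DP function of $S$.

The posterior mean $y(S)$ of $u$ is nondecreasing, by the monotone likelihood ratio of the binomial. Moreover, any estimate $\hat u$ has risk $\mathbb E(\hat u-y(S))^2+\mathbb E(y(S)-u)^2$. By Lemma A.2, this is at least the Bayes risk from observing $(N,z,S+\Gamma)$, where $\Gamma$ is the noise defined in that lemma.

*Step 2: reduction to the limiting model.* Fix $u$ and consider the pair $(N,\,S-N/2+\Gamma)$. We make three changes and bound their cost in total variation.

- Replace $\Gamma$ by ${\rm Lap}(1/\epsilon)$. The densities have ratio $e^{O(\epsilon)}$, so this costs $C\epsilon$.
- Replace $S-Np$ by an independent ${\rm Nor}(0,n_0qp(1-p))$. Rio's inequality, conditionally on $N$, and the bound $\mathbb E|\sqrt N-\sqrt{n_0q}|\le1$ couple these within expected distance $C$. Shifting the Laplace noise by $x$ costs at most $\epsilon|x|$, so this step costs $C\epsilon$.
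- Replace the remaining shift $Nu/q$ by $n_0u$, and the Gaussian variance $n_0\sigma^2(1-4u^2/q^2)$ by $n_0\sigma^2$. Since $\mathbb E|N-n_0q|\le\sqrt{n_0q}$, this costs $Cw/q$.

After division by $n_0$, the second coordinate is $u+U$, independent of $N$.

The number of positive signs is sufficient for $z$. Adding uniform noise on $[-\frac12,\frac12)$ to this count loses no information. By the binomial approximation in Appendix A, an affine image of the result is within $Cn_1^{-1/2}$ of ${\rm Nor}(u,(1-\lambda^2u^2)/(n_1\lambda^2))$. This law is within $C\epsilon$ of the law of $u+B$.

By (7), the total cost is at most $CK\zeta$. Estimates of $u$ may be clipped to $[-w,w]$, so the loss is at most $4K^2\Phi$. The Bayes risk is therefore within $CK^3\zeta\Phi=C\Phi/K^2$ of the Bayes risk for $(u+U,u+B)$.

*Step 3: the limiting Bayes risk.* This last pair is equivalent to $(D,u+\xi)$. Condition on $D$. Let $\xi,\xi'$ be independent draws from the conditional law of $\xi$, and let $r(y)=\mathbb E\rho(y-\xi)$. The conditional Bayes risk is
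$$\frac12\,\mathbb E\left[(\xi-\xi')^2\int\frac{\rho(y-\xi)\rho(y-\xi')}{r(y)}\,dy\right].$$
By Cauchy–Schwarz, the integral is at least
$$\left(\int\sqrt{\rho(y-\xi)\rho(y-\xi')}\,dy\right)^2\ge1-\int\left(\sqrt{\rho(y-\xi)}-\sqrt{\rho(y-\xi')}\right)^2dy\ge1-\frac{\pi^2(\xi-\xi')^2}{4w^2}.$$
The expressions for $\xi$ in Section 2 give $\mathbb E\xi^4\le16\min(\mathbb EB^4,\mathbb EU^4)\le C\Phi^2$. Averaging over $D$, the limiting Bayes risk is at least $\Phi-C\Phi/K^2$. In particular, every protocol satisfies
$$\mathbb E(\hat\theta-\mu)^2\ge(1-C/K)\Phi.\tag{8}$$

*Step 4: from $\mu$ to $\theta$.* Let $\bar\mu=\mathbb E[\mu\mid x_1,\dots,x_n]$. Orthogonality gives
$$\|\hat\theta-\mu\|^2=\|\hat\theta-\bar\mu\|^2+\|\bar\mu-\mu\|^2,\qquad \|\theta-\bar\mu\|^2+\|\bar\mu-\mu\|^2=\|\theta-\mu\|^2\le\sigma^2/n.$$
The Fisher information of $P_u$ is at most $\sigma^{-2}(1+CK\zeta)$. The van Trees inequality and (4) yield
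$$\|\bar\mu-\mu\|^2\ge\frac1{n\sigma^{-2}(1+CK\zeta)+\pi^2/w^2}\ge(1-C/K^2)\frac{\sigma^2}n.$$
Thus $\|\theta-\bar\mu\|\le C\sqrt\Phi/K$, while (8) gives $\|\hat\theta-\bar\mu\|^2\ge\Phi-\sigma^2/n-C\Phi/K$. The triangle inequality and (4) prove the first claim.

*Step 5: exactly known variance.* Obtain $\tilde P_u$ from $P_u$ by moving mass $2u^2$ from $\frac12$ to each endpoint. For $\sigma\le0.49$ and small $\zeta$, this is a distribution with mean $\frac12+u$ and variance exactly $\sigma^2$. We bound the resulting change in the transcript, in total variation.

For the local users, apply Lemma 3.2 to the segment from $P_u$ to $\tilde P_u$. The signs have mean $O(\epsilon w^2)$, so Pinsker's inequality bounds the change by $C\sqrt{n_1}\,\epsilon w^2=Cw^2/\sqrt s$.

For the opt-in users, coupling the samples and using privacy bounds the change by $Cn_0\epsilon w^2=Cw^2/b$. Since $\chi^2(\tilde P_u\|P_u)\le Cw^4/\sigma^2$, Pinsker's inequality also bounds it by $Cw^2/\sqrt a$.

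By (3), the total change is at most $Cw^2/\sqrt\Phi\le CK^2\zeta$. The clipped Bayes risk changes by at most $CK^4\zeta\Phi=C\Phi/K$, so (8) still holds. The Fisher information of $\tilde P_u$ is again at most $\sigma^{-2}(1+CK\zeta)$, so Step 4 applies unchanged. $\square$

Together with (7), Lemmas 3.1 and 3.3 give our main theorem.

**Theorem 3.4 (Optimal hybrid protocol vs. benchmarks).** Suppose $c\le1/2$ and $\zeta$ is below an absolute constant. Then both $E^*$ and $E_{\rm Score}$ equal
$$\bigl(1+O(\zeta^{1/5})\bigr)\left(s-s^2J(a+s,b)-\frac{\sigma^2}n\right),$$
with an absolute implied constant. Consequently, the best improvement available to any hybrid protocol is
$$R:=\frac{\min(E_{\rm FullLM},E_{\rm OnlyTCM})}{E^*}=\bigl(1+O(\zeta^{1/5})\bigr)\frac{\min\bigl(2(1-c)s,\ (1-c)a+2b^2\bigr)}{s-s^2J(a+s,b)-ca}.$$

Part of $R$ reflects the inefficiency of the FullLM benchmark. To isolate the benefit of combining the two trust models, we also consider
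$$R^{\rm opt}=\min(E^*_{\rm FullLM},E^*_{\rm OnlyTCM})/E^*.$$

**Corollary 3.5 (Peak improvement).** For $\kappa\in\{1,2\}$, let
$$R_\kappa=\frac{\kappa}{1-J(1,\sqrt{\kappa/2})}.$$
Then $\kappa+1<R_\kappa\le\kappa+2$. Along every parameter sequence with $c\le1/2$ and $\zeta\to0$,
$$\limsup R\le R_2,\qquad\limsup R^{\rm opt}\le R_1.$$
For every fixed $\sigma/m$, each bound is attained in the limit by ScoreHybrid along some such sequence.

*Proof.* Let $X$ have density $f_{1,\sqrt{\kappa/2}}$, and write $J_X$ for its Fisher information. It has variance $1+\kappa$ and is not Gaussian, so $J_X>1/(1+\kappa)$. Stam's inequality gives $J_X\le1/(1+\kappa/2)$. These imply the bounds on $R_\kappa$.

*The limiting inequality.* Put $T=a+2b^2$. We claim that
$$\min(\kappa s,T)/\Phi\le R_\kappa.\tag{9}$$
The quantity $\Phi$ is the least mean squared error for predicting either $U$ or $B$ from $U-B$. Reducing $s$ removes independent noise, so it cannot increase $\Phi$. The same holds when $U$ is replaced by $\beta U$ with $0<\beta\le1$. Indeed, a Gaussian or Laplace variable is distributed as $\beta$ times itself plus independent noise. In the Laplace case that noise is zero with probability $\beta^2$ and ${\rm Lap}(b)$ otherwise.

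We may therefore assume $T=\kappa s$, and rescale to $s=1$. Now set $\beta^2=2b^2/\kappa$. Then $D$ is distributed as $\beta X$ plus an independent Gaussian of variance $(1-\beta^2)(1+\kappa)$. Stam's inequality gives
$$\frac1{J(1+a,b)}\ge\frac{\beta^2}{J_X}+(1-\beta^2)(1+\kappa)\ge\frac1{J_X},$$
which proves (9).

*The upper limits.* The one-bit randomizer gives $E^*_{\rm FullLM}\le(1+O(\epsilon^2))s$. Taking $\kappa=2$ for $R$ and $\kappa=1$ for $R^{\rm opt}$, each ratio is therefore at most
$$(1+o(1))\frac{\min(\kappa s,T-ca)}{\Phi-ca}.$$
If $T\ge\epsilon s$, then $ca\le\epsilon^2s/4\le\epsilon\Phi$ by (3), and (9) applies. If $T<\epsilon s$, then (3) gives $\Phi-ca\ge(1-2\epsilon)((1-c)a+b^2)$. The ratio is then at most $2+o(1)$, and $2<R_\kappa$.

*Attainment.* Let $n_0\to\infty$, $n_1=\lceil\kappa n_0^2/2\rceil$ and $\epsilon=n_0^{-3/4}$. Then $c$, $\zeta$ and $a/s$ tend to zero, and $2b^2/s\to\kappa$. Since $J$ is continuous, $\Phi/s\to1-J_X$. For $\kappa=2$, Theorem 3.4 gives $R\to R_2$.

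For $\kappa=1$ we also need lower bounds on the benchmarks. A purely local protocol is a hybrid protocol with one opt-in user. Lemma 3.3 and (3), applied with one opt-in user, give $E^*_{\rm FullLM}\ge(1-o(1))s$.

For the curator alone, repeat Steps 1–3 of Lemma 3.3 without the signs, taking $\xi=U$ and $T$ in place of $\Phi$. The Bayes risk for $\mu$ is at least $(1-o(1))T$. Since $\sigma^2/n=o(T)$, the same bound holds for $\theta$. Hence $R^{\rm opt}\to R_1$. $\square$

The trapezoidal rule, applied to the closed form in Appendix A, gives $J(1,1)\approx0.368$ and $J(1,1/\sqrt2)\approx0.521$. Thus $R_2\approx3.17$ and $R_1\approx2.09$. These decimals are uncertified numerical estimates, and no proof uses them.

The strict inequality $R_\kappa>\kappa+1$ measures the benefit of nonlinearity. In the limiting model, the best convex combination has error $sT/(s+T)$, which gives exactly $\kappa+1$ at the peak. ScoreHybrid gains more because its correction to $Y_1$ is bounded, which discounts large draws of the Laplace noise.

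We finally turn to fixed $\epsilon$. For an $\epsilon$-DP local randomizer $Q$ with square-integrable real output $Z$, define
$$L_Q(x)={\rm Var}(Z\mid x)+\frac1c\bigl(\mathbb E[Z\mid x]-x\bigr)^2,\qquad V=\sup_P\inf_Q\mathbb E_PL_Q.$$
The supremum is over finitely supported distributions $P$ on $[0,m]$ with variance at most $\sigma^2$.

**Theorem 3.6 (Every fixed privacy level).** Fix $\epsilon>0$, $c\in(0,1)$ and $\sigma\in(0,m/2]$. As $n\to\infty$ with $n_0/n\to c$,
$$nE^*\to(1-c)V.$$
Moreover, with $L_0=m^2e^\epsilon/(e^\epsilon-1)^2$ and $L_1=L_0\cosh^2(\epsilon/2)$,
$$\frac{\sigma^2L_0}{\sigma^2+cL_0}\le V\le\frac{\sigma^2L_1}{\sigma^2+cL_1}.$$

The proof is in Appendix B. In this regime the curator allows the local users to use biased randomizers, and removes the bias at a price of $1/c$ per unit of squared bias.

## 4 Conclusions and Future Directions

We determined the leading constant of the optimal hybrid error in two regimes: at high privacy under the hypotheses of Theorem 3.4, and for large samples with all other parameters fixed.

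[Dubey and Korolova, 2018] conjectured that opt-in data can improve utility by guiding the local randomization. Our protocol for fixed $\epsilon$ has this form. For worst-case scalar mean estimation in the regime of Theorem 3.4, however, such guidance gives no first-order gain.

We have not determined the sharp constant when the root mean squared error is comparable to or larger than $\sigma^2/m$, where clipping can matter. We also leave open a closed form for $V$ and the peak improvement at fixed $\epsilon$.

## A Preliminaries

We use four published results.

- **Rio's inequality** [Rio, 2009; see also Bobkov, 2018]. A sum of independent centered variables $X_i$ with total variance 1 can be coupled to a standard Gaussian within $L^2$ distance $C(\sum_i\mathbb EX_i^4)^{1/2}$. By scaling, a sum of independent centered variables bounded by $L$ can be coupled to a Gaussian of the same variance within $CL$.
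- **Binomial approximation** [Chen et al., 2011, Chapter 7]. A binomial variable of variance $v$ is within $C/\sqrt v$, in total variation, of the Gaussian with the same mean and variance rounded to the nearest integer. After adding uniform noise on $[-\frac12,\frac12)$, it is therefore within $C/\sqrt v$ of the unrounded Gaussian, whose density has total variation $O(v^{-1/2})$.
- **Stam's inequality** [Stam, 1959]. For independent variables with finite location Fisher information, $1/J_{X+Y}\ge1/J_X+1/J_Y$. Also $J_X\ge1/{\rm Var}X$, with equality only for Gaussians. The law ${\rm Lap}(b)$ has information $b^{-2}$.
- **The van Trees inequality** [Gill and Levit, 1995]. Consider a smooth one-parameter family on a finite sample space. Let the prior on an interval have an absolutely continuous density vanishing at the endpoints. The squared-error Bayes risk is at least $1/(\mathbb EI(u)+I_\rho)$, where $I(u)$ and $I_\rho$ are the Fisher informations of the sample and the prior.

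The Normal-Laplace density and score have closed forms. Let $\mathcal N$ be the standard normal distribution function and put $F_\pm(d)=e^{\mp d/b}\mathcal N((\pm d-t/b)/\sqrt t)$. Completing the square gives
$$f_{t,b}=\frac{e^{t/(2b^2)}}{2b}(F_++F_-),\qquad\psi_{t,b}=\frac1b\cdot\frac{F_+-F_-}{F_++F_-}.$$

**Lemma A.1 (The Normal-Laplace score).** The functions $\psi=\psi_{t,b}$ and $\eta(d)=d-t\psi(d)$ are odd and satisfy the following.

(i) $0\le t\psi'\le\min(1,C\sqrt t/b)$.

(ii) If $b^2\le2t$, then $|\eta(d)|\le Cb^2(|d|/t+|d|^3/t^2)$.

(iii) On $d\ge0$, $\psi_{t,b}(d)$ is concave in $d$ and nonincreasing in $t$.

*Proof.* Oddness follows from symmetry. The conditional density of $\Lambda$ given $D=d$ is
$$p(x)\propto\exp\left(-|x|/b-(x-d)^2/2t\right).$$
Differentiation shows that its mean is $\eta(d)$, its variance is $t\eta'(d)$, and its third central moment is $t^2\eta''(d)$.

(i) The variance formula gives $t\psi'\le1$. The density $f=f_{t,b}$ is a convolution of log-concave densities, so $\psi'\ge0$.

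Let $\varphi_t$ be the ${\rm Nor}(0,t)$ density. We have $f-b^2f''=\varphi_t$ and $|\psi|\le1/b$. Hence $\psi'=\psi^2-f''/f\le\varphi_t/(b^2f)$. Also,
$$f(d)/\varphi_t(d)=\mathbb E\bigl[\cosh(d\Lambda/t)e^{-\Lambda^2/2t}\bigr]\ge\mathbb Ee^{-\Lambda^2/2t}.\tag{10}$$
For $b\ge\sqrt t$, the right side is at least $\sqrt t/(Cb)$, which gives $t\psi'\le C\sqrt t/b$. For $b<\sqrt t$, the bound $t\psi'\le1$ suffices.

(ii) Take $d\ge0$. Then $\eta(d)$ is the ratio of $\mathbb E[\Lambda\sinh(d\Lambda/t)e^{-\Lambda^2/2t}]$ to the left side of (10). By Jensen's inequality, the denominator is at least $e^{-b^2/t}\ge e^{-2}$. If $d\le t/(2b)$, the numerator is at most
$$\frac{2b^2d/t}{(1-b^2d^2/t^2)^2}\le4b^2d/t.$$
Otherwise (i) gives $0\le\eta(d)\le d\le4b^2d^3/t^2$.

(iii) The concavity is a reversed inequality of GHS type; compare [Ellis and Newman, 1978]. We prove it directly. Fix $d\ge0$ and let $\bar x=\eta(d)\ge0$. On $y\ge0$,
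$$\log p(\bar x+y)-\log p(\bar x-y)=-2\min(y,\bar x)/b+2(d-\bar x)y/t$$
is convex and vanishes at zero. The difference $\Delta(y)=p(\bar x+y)-p(\bar x-y)$ satisfies $\int_0^\infty y\Delta(y)\,dy=0$. So $\Delta$ is nonpositive up to some finite $y_0$ and nonnegative afterwards. Therefore
$$t^2\eta''(d)=\int_0^\infty y(y^2-y_0^2)\Delta(y)\,dy\ge0,$$
and $\psi''(d)\le0$. Finally, $\partial_tf=f''/2$ gives $\partial_t\psi=\psi''/2-\psi\psi'\le0$ on $d\ge0$. $\square$

The next lemma is a form of the optimality of the geometric mechanism [Ghosh et al., 2012]. We include a proof through the threshold tests of [Awan and Slavković, 2018].

**Lemma A.2 (Geometric noise is optimal for a count).** Let $S$ be a random variable on $\{0,\dots,N\}$ and let $y$ be nondecreasing. Let $\hat y$ be a randomized function of $S$ whose laws at consecutive inputs are within a factor $e^\epsilon$ of each other. Let $\Gamma$ be independent noise with density proportional to $e^{-\epsilon|j|}$ on $[j-\frac12,j+\frac12)$, for $j\in\mathbb Z$. Then
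$$\mathbb E(\hat y-y(S))^2\ge\mathbb E\,{\rm Var}(y(S)\mid S+\Gamma).$$

*Proof.* We use the identity
$$(\hat y-y)^2=2\int\bigl[(y-r)_+1_{\hat y\le r}+(r-y)_+1_{\hat y>r}\bigr]\,dr.$$
Fix $r$ and put $\phi(j)=\Pr(\hat y>r\mid S=j)$. Privacy gives $\phi(j+1)\le H(\phi(j))$, where
$$H(x)=\min\bigl(e^\epsilon x,\ 1-e^{-\epsilon}(1-x)\bigr)$$
is strictly increasing. Every threshold test $\phi^*(j)=\Pr(j+\Gamma>x_0)$ satisfies this recurrence with equality. This is because a unit shift rescales either tail of $\Gamma$ by $e^{\pm\epsilon}$.

Choose $j^*$ such that $y\le r$ below $j^*$ and $y\ge r$ above it. If $0<\phi(j^*)<1$, choose $x_0$ with $\phi^*(j^*)=\phi(j^*)$. Induction gives $\phi^*\ge\phi$ above $j^*$ and $\phi^*\le\phi$ below it. So $\phi^*$ has no larger expected cost at $r$. If $\phi(j^*)\in\{0,1\}$, then $\phi$ is constant and is already a test based on $S+\Gamma$.

Among tests based on $S+\Gamma$, the cost at $r$ is minimized by the indicator of $\mathbb E[y(S)\mid S+\Gamma]>r$. Integrating over $r$ proves the lemma. $\square$

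## B Large-Sample Error at a Fixed Privacy Level

We prove Theorem 3.6. Here constants may depend on the fixed parameters.

Write $V(v)$ for the value with variance bound $v$. Mixing a distribution with the point mass at its mean, and using $L_Q\ge0$, gives
$$V(v)\le V(v')\le(v'/v)V(v)\qquad(0<v\le v').\tag{11}$$

**Upper bound.** Round each sample, independently and without bias, to a finite grid of mesh $\delta$. This adds at most $\delta^2$ to the variance and moves $\theta$ by at most $\delta/\sqrt n$ in $L^2$.

Fix $\gamma>0$. The grid distributions with variance at most $\sigma^2+\delta^2$ form a compact set. So there are finitely many randomizers $Q_j$ such that
$$\min_j\mathbb E_PL_{Q_j}\le V(\sigma^2+\delta^2)+\gamma$$
throughout this set.

The curator sets aside $\lceil\sqrt n\rceil$ opt-in users and publishes their histogram with Laplace noise. The analyst selects the $Q_j$ with the smallest estimated cost. The histogram is uniformly consistent in $L^1$, so the expected excess cost of this choice is $o(1)$. Omitting these users changes the sample mean by $o(n^{-1/2})$ in $L^2$.

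Let $c'\to c$ be the opt-in rate among the remaining users, and let $\beta(x)=\mathbb E[Z\mid x]-x$ for the selected randomizer. The local users report through that randomizer. The curator releases the average of $c'x_i-(1-c')\beta(x_i)$ over its remaining users, with Laplace noise of scale $O(1/n)$. The analyst adds $1-c'$ times the average local report. Correcting bias with a smaller trusted sample is the idea behind difference estimators and prediction-powered inference [Angelopoulos et al., 2023].

Given the selection, the error relative to the remaining users' mean has expectation zero. Its variance is
$$\frac{1-c}{n}\left({\rm Var}(Z-X)+\frac{1-c}{c}{\rm Var}\,\beta(X)+o(1)\right)\le\frac{1-c}{n}\bigl(\mathbb E_PL_{Q_j}+o(1)\bigr).$$
Letting $n\to\infty$, then $\gamma,\delta\to0$, and using (11), gives $\limsup nE^*\le(1-c)V$.

**Lower bound.** We use a van Trees argument together with conditional independence given the transcript, a property also used for Fisher information bounds in [Barnes et al., 2020].

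Fix a finitely supported $P$ with mean $\mu$ and variance in $(0,\sigma^2)$. Let $\mathcal H$ be the finite-dimensional space of mean-zero functions in $L^2(P)$, and let $\chi(x)=x-\mu$. Draw $u\in\mathcal H$ from a product $\rho$ of cosine-squared densities in orthonormal coordinates, with Fisher information matrix $\gamma I$. Draw the data from $P_u=(1+u/\sqrt n)P$, which is admissible for large $n$.

Fix a protocol and put $W=(u,x_T,\tau)$. By (1), the local samples are independent given $W$. Define
$$k_n(f,g)=\frac1{n_1}\sum_{i>n_0}\mathbb E\,{\rm Cov}(f(x_i),g(x_i)\mid W).$$
With $\bar\theta=\mathbb E[\theta\mid W]$, we have
$$n\|\hat\theta-\theta\|^2=n\|\hat\theta-\bar\theta\|^2+(1-c)k_n(\chi,\chi)+o(1).\tag{12}$$
All $o(1)$ terms in this argument are uniform over protocols and over bounded subsets of $\mathcal H$.

For $g\in\mathcal H$, the derivative of the log joint density with respect to $u$, in direction $g$, is
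$$\Sigma=\partial_g\log\rho(u)+\frac1{\sqrt n}\sum_{i=1}^n\frac{g(x_i)}{1+u(x_i)/\sqrt n}.$$
Integration in $u$ gives $\mathbb E[(\hat\theta-\theta)\Sigma]=0$. Put $\bar\Sigma=\mathbb E[\Sigma\mid W]$. Conditional independence yields
$$\sqrt n\,\mathbb E[(\hat\theta-\bar\theta)\bar\Sigma]=\sqrt n\,\mathbb E\,{\rm Cov}(\theta,\Sigma\mid W)=(1-c)k_n(\chi,g)+o(1),$$
$$\|\bar\Sigma\|^2=\|\Sigma\|^2-\mathbb E\,{\rm Var}(\Sigma\mid W)=(1+\gamma)\|g\|^2-(1-c)k_n(g,g)+o(1).$$
Expanding $\|\sqrt n(\hat\theta-\bar\theta)-\bar\Sigma\|^2\ge0$ gives
$$n\|\hat\theta-\bar\theta\|^2\ge2(1-c)k_n(\chi,g)+(1-c)k_n(g,g)-(1+\gamma)\|g\|^2-o(1).\tag{13}$$

Now turn the protocol into a single local randomizer. On input $x$, choose a local index $i$ uniformly, draw $u$ and the other samples, set $x_i=x$, run the protocol, and output $(i,W)$. This is $\epsilon$-DP in $x$. Inputs outside the support of $P$ are treated as a fixed support point.

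For input $X\sim P$, define a self-adjoint operator $0\le\mathsf K\le I$ on $\mathcal H$ by
$$\langle f,\mathsf Kf\rangle=\mathbb E\,{\rm Var}(f(X)\mid i,W).$$
Changing the input law from $P$ to $P_u$ multiplies the joint density by $1+O(n^{-1/2})$. An expected conditional variance is a minimum of mean squared errors, so it changes by a factor of the same form. Polarization then gives $k_n(f,g)=\langle f,\mathsf Kg\rangle+o(1)$.

Let $\mathsf G=(I-(1-c)\mathsf K)^{-1}$, which has norm at most $1/c$. Taking $g=(1-c)\mathsf G\mathsf K\chi$ in (12) and (13) gives
$$n\|\hat\theta-\theta\|^2\ge(1-c)\langle\chi,\mathsf K\mathsf G\chi\rangle-\gamma\sigma^2/c^2-o(1).$$

To interpret the inner product, set $f=\mathsf G\chi$ and postprocess the randomizer's output to $Z=\mu+\mathbb E[f(X)\mid i,W]$. Call the resulting randomizer $Q$. Its bias is $(I-\mathsf K)f-\chi=-c\mathsf Kf$, and its expected conditional variance is $\langle f,\mathsf K(I-\mathsf K)f\rangle$. Hence
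$$\mathbb E_PL_Q=\langle f,(\mathsf K(I-\mathsf K)+c\mathsf K^2)f\rangle=\langle\chi,\mathsf K\mathsf G\chi\rangle.$$
Letting $n\to\infty$ and then $\gamma\to0$ proves $\liminf nE^*\ge(1-c)\inf_Q\mathbb E_PL_Q$. Taking the supremum over $P$ and using (11) completes the lower bound.

**Bounds on $V$.** The one-bit report $Z$ has conditional variance at most $L_1$. Shrinking it to $\mu+\alpha(Z-\mu)$ gives cost at most $\alpha^2L_1+(1-\alpha)^2\sigma^2/c$.

Conversely, take $P$ on $\{0,1\}$ with variance $\sigma^2$. For any $Q$, put $\alpha=\mathbb E[Z\mid1]-\mathbb E[Z\mid0]$. The likelihood ratio between the two output laws, in either direction, has mean 1 and lies in $[e^{-\epsilon},e^\epsilon]$. Its variance is therefore at most $(e^\epsilon-1)(1-e^{-\epsilon})=1/L_0$. Cauchy–Schwarz gives ${\rm Var}(Z\mid x)\ge\alpha^2L_0$ for both inputs. The bias has variance $(1-\alpha)^2\sigma^2$, so the cost is at least $\alpha^2L_0+(1-\alpha)^2\sigma^2/c$.

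Minimizing the two expressions over $\alpha$ gives the stated bounds. $\square$
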